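\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{Avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Finitely Many Trajectories Under-Approximate the Reachable Sets of a Linear System for All Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear time-varying systems in $\R^n$ with locally integrable matrices and convex compact sets of initial and input values. We prove that one finite family of trajectories approximates the reachable set with relative error $\eps$ at every time $t\ge0$, and that its size can be bounded in terms of $n$ and $\eps$ alone. For fixed $n$, the states of $O(\eps^{-n}\log^{3n}(1/\eps))$ trajectories suffice. If their convex hull is used, $O(\eps^{-(n-1)}\log^{3(n-1)}(1/\eps))$ trajectories suffice. For $n\ge2$, both powers of $\eps$ are optimal in the worst case, already for stable diagonal time-invariant systems, and the first bound is false without a logarithmic factor. The inputs that we construct depend on future values of the system matrices. This is unavoidable: for a family of planar switched systems, every causal choice needs exponentially many trajectories in the length of the horizon.
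\end{abstract}

\section{Introduction}
An under-approximation of a reachable set certifies that certain states can be attained, which is what control synthesis and falsification require. The most direct certificate is a list of trajectories. For a linear system with convex constraints, the convex hull of their states is again an under-approximation. It is propagated by simulation alone, so it needs no set reduction and suffers no wrapping effect \cite{Kuhn}. This paper determines, up to logarithmic factors, how long such a list must be in order to remain accurate forever.

Our starting point is the work of Serry \cite{Serry}, who under-approximates the reachable sets and tubes of linear time-varying (LTV) systems by means of piecewise constant inputs. He proves convergence on a compact time interval, for arbitrary convex compact initial and input sets, under integrability assumptions only. No rate is obtained at this generality, and each time step adds a Minkowski summand. Rates are known for more regular systems \cite{SerryLiu,Veliov}, with constants that depend on the system and on the horizon. The methods in \cite{KV,Varaiya} follow extremal trajectories and touch the reachable set at all times, but touching does not bound the error elsewhere. In simulation-based verification \cite{GP}, $n+1$ simulations and superposition determine the reachable sets of a linear system without uncertain inputs \cite{DV}. With uncertain inputs, the representation grows at each step \cite{BD}.

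At a single time, the problem is classical. Approximating a convex body with relative error $\eps$ takes of the order of $\eps^{-n}$ points, or $\eps^{-(n-1)/2}$ points in the worst case if their convex hull is used \cite{AHV,BI}. A zonotope can be approximated with $O(n/\eps^2)$ generators \cite{RR}, and such approximations can be maintained while generators arrive in a stream \cite{CWWZ}. None of these results links the approximations at different times by admissible inputs. One can of course add new trajectories whenever the reachable set has changed, but their number then grows with the horizon.

We show that this growth can be avoided. In the class of systems of \cite{Serry}, extended to an infinite horizon, the number of trajectories need not depend on the horizon, on the size or regularity of the matrices, or on the shape of the sets. The table lists the worst-case numbers for fixed $n\ge2$, with logarithmic factors omitted.
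\begin{center}
\begin{tabular}{l|c|c|c}
 & one time & all times & all times, causal choice\\ \hline
states & $\eps^{-n}$ & $\eps^{-n}$ & unbounded\\
convex hull & $\eps^{-(n-1)/2}$ & $\eps^{-(n-1)}$ & unbounded
\end{tabular}
\end{center}
The last two columns are proved here. To our knowledge, even the finiteness of the entries for all times is new. The bounds count trajectories, and we make no claim about the time needed to compute them.

Section~\ref{s:pre} fixes notation, and Section~\ref{s:prob} formulates the problem. Section~\ref{s:main} states the results and proves the upper bounds. Section~\ref{s:ex} proves the lower bounds through two examples.

\section{Preliminaries}\label{s:pre}
We write $[a;b]=[a,b]\cap\mathbb Z$, and $|\cdot|$ for the maximum norm. Sums, differences and multiples of sets are taken point-wise. In particular, $S-S=\{x-y: x,y\in S\}$. The Hausdorff distance is denoted by $d_H$. A non-empty convex compact set $S\subseteq\R^n$ has support function $h_S(p)=\max_{x\in S}p\cdot x$ and width $w_S(p)=h_S(p)+h_S(-p)$. The width is a seminorm, and it is the support function of $S-S$. Hence, for $v\in\R^n$ and a finite non-empty set $P$,
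\begin{align}
v\in\eps(S-S)&\iff |p\cdot v|\le\eps w_S(p)\ \text{ for all }p,\label{e:dual1}\\
S\subseteq\conv P+\eps(S-S)&\iff h_S(p)-\max_{x\in P}p\cdot x\le\eps w_S(p)\ \text{ for all }p.\label{e:dual2}
\end{align}
If $c$ is the centroid of $S$ in its affine hull, then $S-S\subseteq(n+1)(S-c)$, by a theorem of Minkowski (see \cite{Schneider}).

Let $K$ be a measurable, integrably bounded map on $I=[\alpha,\beta]$ with non-empty convex compact values in $\R^n$. A \emph{selection} is a measurable function $\xi$ with $\xi(s)\in K(s)$ almost everywhere (a.e.), and its \emph{path} is $z_\xi(t)=\int_\alpha^t\xi(s)\,ds$. For an interval $J\subseteq I$, put
\[
K_J=\int_JK(s)\,ds,\qquad w_J(p)=\int_Jw_{K(s)}(p)\,ds .
\]
The set $K_J$ is convex and compact, its support function is $\int_Jh_{K(s)}\,ds$, and its width is $w_J$. For each $p$ there is a selection $\xi_p$ with $p\cdot\xi_p(s)=h_{K(s)}(p)$ a.e. These facts, and the measurable selection theorems used below, can be found in \cite[Chapter~8]{AF}.

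The selections form a weakly compact subset of $L^1$, so the paths form a compact set in the uniform topology. Thus every sequence of $M$-tuples of paths has a convergent subsequence. If a requirement is met by some member of each tuple, then one index meets it infinitely often along this subsequence. Requirements given by non-strict inequalities, with error terms tending to zero, are therefore met exactly by the limit tuple. We refer to this argument as \emph{passing to the limit}.

\section{Problem Formulation}\label{s:prob}
\subsection{System Description}
We study the system
\begin{equation}\label{e:sys}
\dot x=A(t)x+B(t)u(t),\qquad x(0)\in X_0,\quad u(t)\in U,\quad t\ge0,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. Its transition matrix is denoted by $\phi$. A \emph{trajectory} is a solution generated by a point of $X_0$ and a measurable input with values in $U$. The reachable set $\cR(t)$ consists of the values of all trajectories at time $t$, and the reachable tube is $\cR([0,T])=\bigcup_{0\le t\le T}\cR(t)$.

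\subsection{Assumptions}\label{s:ass}
\begin{enumerate}[(i)]
\item $A(\cdot)$ and $B(\cdot)$ are integrable on each bounded interval.
\item The sets $X_0\subseteq\R^n$ and $U\subseteq\R^m$ are convex, compact and non-empty.
\end{enumerate}
Neither stability nor controllability is assumed, and the sets may have empty interior.

\subsection{Problem Statement}
For a finite family $\cF$ of trajectories, let $\cF(t)=\{x(t):x\in\cF\}$. Then $\cF(t)\subseteq\conv\cF(t)\subseteq\cR(t)$. We call $\cF$ an \textbf{$\eps$-cover} if
\begin{equation}\label{e:cover}
\cR(t)\subseteq\cF(t)+\eps\bigl(\cR(t)-\cR(t)\bigr)\quad\text{for all }t\ge0,
\end{equation}
and, adapting a term from \cite{AHV}, an \textbf{$\eps$-kernel} if
\begin{equation}\label{e:kernel}
\cR(t)\subseteq\conv\cF(t)+\eps\bigl(\cR(t)-\cR(t)\bigr)\quad\text{for all }t\ge0.
\end{equation}
The same terms are used on a bounded horizon. Every $\eps$-cover is an $\eps$-kernel. In every norm and for all $t,T\ge0$, an $\eps$-cover satisfies
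\[
d_H\bigl(\cR(t),\cF(t)\bigr)\le\eps\diam\cR(t),\qquad
d_H\Bigl(\cR([0,T]),\bigcup_{t\le T}\cF(t)\Bigr)\le\eps\max_{t\le T}\diam\cR(t).
\]
An $\eps$-kernel satisfies these estimates with $\conv\cF(t)$ in place of $\cF(t)$. The problem is to find $\eps$-covers and $\eps$-kernels whose size is bounded independently of the data, and to determine how small this bound can be.

\section{Under-Approximations}\label{s:main}
\subsection{Proposed Method}\label{s:method}
We first remove the drift. Define
\begin{equation}\label{e:K}
K(s)=X_0\ \text{ for }-1\le s<0,\qquad K(s)=\phi(0,s)B(s)U\ \text{ for }s\ge0 .
\end{equation}
By variation of constants and Filippov's lemma, the trajectories of \eqref{e:sys} are exactly the functions $\phi(t,0)z_\xi(t)$, $t\ge0$, where the paths start at $\alpha=-1$. In particular, $\cR(t)=\phi(t,0)K_{[-1,t]}$. Inclusions \eqref{e:cover} and \eqref{e:kernel} are preserved by time-dependent affine maps, so it suffices to approximate the sets $K_{[-1,t]}$ by paths. For the same reason, we may subtract a selection from $K$. By Minkowski's theorem and measurable selection, we may therefore assume that
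\begin{equation}\label{e:center}
0\in K(s)\ \text{ a.e.},\qquad K_J-K_J\subseteq(n+1)K_J\ \text{ for every interval }J.
\end{equation}
A path can then stand still, and the sets $K_{[-1,t]}$ increase with $t$.

The idea of the construction is as follows. We divide time into phases, ending a phase once the width has doubled in \emph{every} direction. The distant past of a path is then negligible, so the same path can be used in many phases. Within one phase the set may grow by an arbitrary factor, but there is one linear functional whose width at most doubles. Only $O(1/\eps)$ of its values have to be distinguished. We fix one of them and treat the remaining functionals by induction.

The difficulty is that the functionals fixed earlier do not forget the past. A path that has served one inner phase has been displaced, and there may be arbitrarily many inner phases. For covers, we steer the path back during neighbouring phases. A volume argument shows that this costs only a logarithmic factor. For kernels, we keep a supply of unused extremal paths, and we discretize directions instead of values.

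\subsection{Main Results}
In the first two theorems, the assumptions of Section~\ref{s:ass} hold and $0<\eps\le1/2$.

\begin{theorem}[Covers]\label{t:cover}
System \eqref{e:sys} has an $\eps$-cover with at most $C_n\eps^{-n}\log^{3n}(1/\eps)$ trajectories, where $C_n$ depends only on $n$.
\end{theorem}

\begin{theorem}[Kernels]\label{t:kernel}
System \eqref{e:sys} has an $\eps$-kernel whose number of trajectories is at most
\[
2\Bigl(\frac{640\,n}{\eps}\,\log_2^3\frac{80\,n}{\eps}\Bigr)^{n-1}.
\]
\end{theorem}

\begin{theorem}[Optimality]\label{t:lower}
Let $n\ge2$ and $0<\eps\le1/(4n)$. There is a stable diagonal time-invariant system, with $X_0=\{0\}$ and a simplex as $U$, for which every $\eps$-cover has at least
\[
\tfrac14(16\eps)^{-n}\ln^{n-1}\bigl(1+\tfrac1{6\eps}\bigr)
\]
trajectories, and every $\eps$-kernel has at least $\frac14(5\eps)^{-(n-1)}$ trajectories.
\end{theorem}

Consider a rule that assigns an $M$-tuple of inputs to each system in a family. We call it \emph{causal} if, whenever the matrices of two systems agree a.e.\ on $[0,t]$, so do the tuples assigned to them.

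\begin{theorem}[Causal Choices]\label{t:causal}
For each integer $k\ge1$ there is a family of planar systems on $[0,2k]$, which switch between three fixed modes and have $X_0=\{0\}$ and $U=[-1,1]$, with the following property. If $0<\eps<1/2$ and a causal rule produces an $\eps$-kernel for each system of the family, then $M\ge\exp\bigl((1-2\eps)^2k/8\bigr)$.
\end{theorem}

The proofs of Theorems~\ref{t:cover} and~\ref{t:kernel} rest on three lemmas. Throughout this subsection, $K$ is any map as in Section~\ref{s:pre} that satisfies \eqref{e:center}, $I=[\alpha,\beta]$ is any non-degenerate compact interval in its domain, $L\ge1$ is an integer, and
\[
\delta=2^{-L}.
\]
Selections given on a subinterval are extended by zero when necessary.

\begin{lemma}[Phases]\label{l:phase}
Let $G\ne\{0\}$ be a subspace of $\R^n$. Let $\|p\|_t$, $t\in I$, be norms that are non-decreasing in $t$, continuous in $(t,p)$, and satisfy $w_{[\alpha,t]}(p)\le\|p\|_t$. Then $I$ can be divided into finitely many consecutive compact intervals, called phases, with the following properties. Each phase is contained in a \emph{window} $J=[\sigma,\tau]\subseteq I$ with the same right endpoint, and comes with a decomposition $G=\R q\oplus F$, such that:
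\begin{enumerate}[(a)]
\item $\|q\|_\tau\le1$. If $t$ is in the phase and $p=\lambda q+f$ with $f\in F$, then $|\lambda|\le2\|p\|_t$ and $\|f\|_t\le3\|p\|_t$.
\item If $t$ is in the phase and $p\in G$, then $w_{[\alpha,\sigma]}(p)\le\delta\|p\|_t$.
\item The windows fall into $L+1$ classes, and windows of the same class have disjoint interiors.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau_0=\alpha$. Given $\tau_{j-1}<\beta$, let $\tau_j$ be the first time at which the continuous function
\[
t\mapsto\min_{p\in G\setminus\{0\}}\|p\|_t/\|p\|_{\tau_{j-1}}
\]
equals $2$, and let $\tau_j=\beta$ if there is no such time. In each step except possibly the last, the norm of every vector in $G$ at least doubles. So $\beta$ is reached after finitely many steps. The $j$th phase is $[\tau_{j-1},\tau_j]$, and its window is $[\tau_{\max(j-1-L,0)},\tau_j]$.

Let $q$ attain the minimum at $t=\tau_j$, scaled so that $\|q\|_{\tau_j}=1$. Then $\|q\|_{\tau_{j-1}}\ge1/2$. Choose a linear functional on $(G,\|\cdot\|_{\tau_{j-1}})$ of norm one whose value at $q$ is $\|q\|_{\tau_{j-1}}$, and let $F$ be its kernel. Applying it to $p=\lambda q+f$ gives $|\lambda|\le2\|p\|_{\tau_{j-1}}$, and (a) follows. Statement (b) is trivial if $\sigma=\alpha$. Otherwise $L$ doublings separate $\sigma$ from $\tau_{j-1}$, so $w_{[\alpha,\sigma]}(p)\le\|p\|_\sigma\le\delta\|p\|_t$. For (c), group the windows by the residue of $j$ modulo $L+1$.
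\end{proof}

Suppose that each window carries a list of at most $M$ selections. Within each class, we can join the $i$th entries of all lists into one selection on $I$. This gives at most $(L+1)M$ selections on $I$, and every listed selection agrees on its window with one of them. We call this operation \emph{gluing}.

Gluing changes the past of a path. The next lemma performs a similar operation while nearly preserving the values of prescribed functionals.

\begin{lemma}[Reuse]\label{l:reuse}
Let $Y\in\R^{r\times n}$, $1\le r\le n$, have rows $q_i$ with $w_I(q_i)\le1$. Let $J_1,\dots,J_\nu\subseteq I$ be compact intervals with disjoint interiors, listed from left to right. Let $\xi_1,\dots,\xi_\nu$ be selections on $I$ with paths $z_1,\dots,z_\nu$. Suppose that there are $y\in\R^r$ and times $t_k\in J_k$ with $|Yz_k(t_k)-y|\le\rho$ for all $k$. Then there are at most
\[
1+2n(n+2)\ln(3\nu/\delta)
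\]
selections on $I$ such that, for each $k$, one of them satisfies
\[
\xi=\xi_k\ \text{ a.e.\ on }J_k,\qquad |Y(z_\xi-z_k)|\le2\rho+\delta\ \text{ on }J_k .
\]
\end{lemma}

\begin{proof}
Put $\theta=\delta/(2\nu)$, $Q=[-\theta,\theta]^r$ and $Z_k=Y(K_{J_k}-K_{J_k})$. Let $a(k)$ be the largest $i\in[1;k]$, and $b(k)$ the smallest $j\in[k;\nu]$, such that
\begin{equation}\label{e:absorb}
(n+1)Z_k\subseteq Q+\sum_{i\le l<k}Z_l,\qquad
(n+1)Z_k\subseteq Q+\sum_{k<l\le j}Z_l,
\end{equation}
respectively. If there is no such index, put $a(k)=0$ or $b(k)=\nu+1$.

\emph{The intervals $[a(k);b(k)]$ have small overlap.} We use a volume potential, a device familiar from online geometric algorithms (see, e.g., \cite{WY}). Let $S=-S$ be a convex body with gauge $\|\cdot\|_S$. No chord of $S$ parallel to $v$ is longer than the central one, so Fubini's theorem gives
\begin{equation}\label{e:vol}
\vol(S+[-v,v])\ge(1+\|v\|_S)\vol S .
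\end{equation}
Fix $i\in[0;\nu+1]$, and put $S_k=Q+\sum_{i<l<k}Z_l$ for $i<k\le\nu+1$. These bodies increase with $k$ and lie between $Q$ and $(1+\theta)[-1,1]^r$. If $k>i$ and $a(k)\le i$, then $(n+1)Z_k\not\subseteq S_k$. By \eqref{e:vol}, this implies $\vol S_{k+1}\ge(1+\frac1{n+1})\vol S_k$. The number of such $k$ is therefore at most
\[
\frac{r\ln(1+1/\theta)}{\ln(1+\frac1{n+1})}\le n(n+2)\ln(3\nu/\delta).
\]
The same bound holds for the number of $k<i$ with $b(k)\ge i$. Thus each integer lies in at most $1+2n(n+2)\ln(3\nu/\delta)$ of the intervals $[a(k);b(k)]$. Colour these intervals greedily, in the order of their left endpoints, so that intervals of the same colour are disjoint. The number of colours does not exceed the maximal overlap.

\emph{One selection per colour.} Fix a colour, and let $k_1$ be its first index. Put $\xi=\xi_{k_1}$ up to the end of $J_{k_1}$, and $\xi=\xi_k$ on $J_k$ for each later index $k$ of this colour.

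Let $k<k'$ be consecutive indices of this colour. Then $k\le b(k)<a(k')\le k'$, so the inclusions \eqref{e:absorb} that define $b(k)$ and $a(k')$ do hold. With \eqref{e:center}, they give
\[
Z_k\subseteq Q+\sum_{k<l\le b(k)}YK_{J_l},\qquad
Z_{k'}\subseteq Q+\sum_{a(k')\le l<k'}YK_{J_l}.
\]
The increment of $Yz_k$ from $t_k$ to the end of $J_k$ belongs to $Z_k=-Z_k$. We can therefore choose $\xi$ on the intervals $J_l$, $k<l\le b(k)$, so as to cancel this increment up to an error $\theta$. Likewise, on the intervals $J_l$, $a(k')\le l<k'$, we cancel the increment of $Yz_{k'}$ from the start of $J_{k'}$ to $t_{k'}$ up to an error $\theta$. Put $\xi=0$ at all remaining times.

It follows that $|Y(z_\xi(t_{k'})-z_\xi(t_k))|\le2\theta$. Hence $|Yz_\xi(t_k)-y|\le\rho+2\nu\theta=\rho+\delta$ for each $k$ of this colour. This gives the required estimate at $t_k$, and $z_\xi-z_k$ is constant on $J_k$.
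\end{proof}

\begin{lemma}[Lines]\label{l:lines}
For each $s\in[0,1]$ there is a set of at most $1+8Ls/\delta$ lines through the origin of $\R^2$ with the following property. For every $(\lambda,\mu)\in[-1,1]^2$, some point $(\lambda',\mu')$ on one of the lines satisfies $s|\lambda-\lambda'|+|\mu-\mu'|\le\delta$.
\end{lemma}

\begin{proof}
If $s\le\delta$, the line $\lambda=0$ suffices. Otherwise take the two axes and the lines with slopes $\pm\delta(1+\delta/s)^k$, $k\ge0$, of absolute value at most $1/\delta$. Since $(1+\delta/s)^{s/\delta}\ge2$, we have $k\le2Ls/\delta$. So there are at most $4+4Ls/\delta\le8Ls/\delta$ lines. If $|\lambda|\le\delta$ or $|\mu|\le\delta$, use an axis. In the remaining case, $\delta<|\mu/\lambda|<1/\delta$. We then reach one of the lines by keeping $\mu$ and multiplying $\lambda$ by a number in $[1,1+\delta/s]$.
\end{proof}

Theorem~\ref{t:cover} will follow from the next statement. In it, the functionals in the rows of $Y$ have already been fixed, and those in $G$ remain to be matched.

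\begin{proposition}\label{p:cover}
Let $G\subseteq\R^n$ be a subspace of dimension $d$. Let $Y\in\R^{r\times n}$, $0\le r\le n-d$, have rows $q_i$ with $w_I(q_i)\le1$, and let $y\in\R^r$. Call $(t,x)$ a \emph{request} if
\[
t\in I,\qquad x\in K_{[\alpha,t]},\qquad |Yx-y|\le\delta .
\]
Put $c_d=2\cdot8^d$. There are at most $M_d=(\Gamma_nL^3/\delta)^d$ selections on $I$, where $\Gamma_n$ depends only on $n$, such that for every request one of them satisfies
\begin{equation}\label{e:serve}
|Y(z_\xi(t)-x)|\le c_d\delta,\qquad
|p\cdot(z_\xi(t)-x)|\le c_d\delta\,w_{[\alpha,t]}(p)\quad\text{for all }p\in G .
\end{equation}
For $r=0$, the conditions involving $Y$ are void.
\end{proposition}

\begin{proof}
We use induction on $d$, for all $I$, $Y$ and $y$ simultaneously. Let $d=0$. The set of requests is compact. If it is non-empty, take a request with the earliest time, follow a path to it, and then stand still. This path satisfies \eqref{e:serve} for every request.

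Now let $d\ge1$, and write $c=c_{d-1}\ge2$. Fix $\eta>0$ and put
\begin{equation}\label{e:norm}
\|p\|_t=\eta|p|+w_{[\alpha,t]}(p).
\end{equation}
It suffices to prove \eqref{e:serve} with $\|p\|_t$ in place of $w_{[\alpha,t]}(p)$, and then to pass to the limit $\eta\to0$. We say that $\xi$ serves $(t,x)$ with errors $(a,b)$ if
\[
|Y(z_\xi(t)-x)|\le a\delta,\qquad |p\cdot(z_\xi(t)-x)|\le b\delta\|p\|_t\quad\text{for all }p\in G .
\]
Apply Lemma~\ref{l:phase} to $G$ and $I$.

\emph{Step 1: one phase.} Consider a phase with window $[\sigma,\tau]$ and decomposition $G=\R q\oplus F$. For each $\zeta\in\delta\mathbb Z\cap[-1,1]$, apply the induction hypothesis on $[\alpha,\tau]$ to the subspace $F$, the matrix $Y$ extended by the row $q$, and the point $(y,\zeta)$. Together, these applications give at most $3M_{d-1}/\delta$ selections.

A request $(t,x)$ with $t$ in the phase has $|q\cdot x|\le w_{[\alpha,\tau]}(q)\le1$. So it is also a request for one of the extended problems. For the selection supplied by that problem and for $p=\lambda q+f$, Lemma~\ref{l:phase}(a) gives
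\[
|p\cdot(z_\xi(t)-x)|\le c\delta(|\lambda|+\|f\|_t)\le5c\delta\|p\|_t .
\]
The request is thus served with errors $(c,5c)$.

\emph{Step 2: the case $r=0$.} Glue the selections of Step~1 along the windows. On a window $[\sigma,\tau]$, this changes a path by a constant vector in $K_{[\alpha,\sigma]}-K_{[\alpha,\sigma]}$. By Lemma~\ref{l:phase}(b), the second error increases by at most $1$. After passing to the limit $\eta\to0$, we obtain \eqref{e:serve} for $r=0$, on every interval, with constant $5c+1$ and at most
\[
M'=3(L+1)M_{d-1}/\delta
\]
selections.

\emph{Step 3: reduction to few intervals.} Let $r\ge1$. Since $\sum_iw_I(q_i)\le n$, we can cut $I$ into at most $n/\delta$ consecutive compact \emph{pieces} $H$ with $w_H(q_i)\le\delta$ for all $i$. Call a window \emph{crossing} if its interior contains a cut point. Every other window lies in a piece. To each crossing window we attach its selections from Step~1.

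Let $H=[\alpha',\beta']$ be a piece that contains the time of some request $(t,x)$. Write
\begin{equation}\label{e:split}
x=x'+x'',\qquad x'\in K_{[\alpha,\alpha']},\quad x''\in K_{[\alpha',t]} .
\end{equation}
Then $|Yx''|\le\delta$ and $|Yx'-y|\le2\delta$. Fix one such point $x'$, call it $x_H$, and fix a path that reaches it at time $\alpha'$. Continue this path by each of the at most $M'$ selections that Step~2 supplies for $G$ on $H$. Attach the resulting selections to $H$. Pieces that contain no request time receive no selections.

Suppose that $t$ belongs to a phase whose window lies in $H$, and let $(t,x)$ be any request. Decompose $x$ as in \eqref{e:split}, and choose the continuation that approximates $x''$. Then $|Yz_\xi(t)-y|\le3\delta$, so $|Y(z_\xi(t)-x)|\le4\delta$. Also, Lemma~\ref{l:phase}(b) gives
\[
|p\cdot(x_H-x')|\le w_{[\alpha,\alpha']}(p)\le\delta\|p\|_t\quad\text{for }p\in G.
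\]
The request is therefore served with errors $(4,5c+2)$.

In summary, every request $(t,x)$ is served with errors $(2c,5c+2)$ by a selection attached to a crossing window or a piece $J$ such that
\begin{equation}\label{e:past}
t\in J,\qquad w_{[\alpha,\min J]}(p)\le\delta\|p\|_t\quad\text{for all }p\in G .
\end{equation}

\emph{Step 4: reuse.} The crossing windows form $L+1$ classes, and the pieces form one more. Each class consists of at most $n/\delta$ intervals with disjoint interiors, and each interval carries a list of at most $M'$ selections.

Fix a class and an index $i\le M'$, and consider the $i$th entries of the lists in this class. Put $\rho=(2c+1)\delta$. Discard an entry if $|Yz_\xi(t)-y|>\rho$ throughout its interval, as no such entry was used in Step~3 to serve a request. Apply Lemma~\ref{l:reuse} to the remaining entries. Over all classes and indices, this produces at most
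\[
(L+2)M'\bigl(1+2n(n+2)\ln(3n/\delta^2)\bigr)\le(\Gamma_nL^3/\delta)M_{d-1}
\]
selections, for a suitable $\Gamma_n$. This bound is also at least $M'$. By the lemma, the first error increases by at most $4c+3$. By \eqref{e:past}, the second increases by at most $1$. Every request is now served with errors $(6c+3,5c+3)$, and both numbers are at most $8c=c_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cover}]
Let $L$ be the least integer with $2\cdot8^n2^{-L}\le\eps$. Apply Proposition~\ref{p:cover} to the map of Section~\ref{s:method}, with $I=[-1,T]$, $G=\R^n$ and $r=0$. By \eqref{e:dual1}, we obtain an $\eps$-cover on $[0,T]$. Its size is at most $(\Gamma_nL^32^L)^n\le C_n\eps^{-n}\log^{3n}(1/\eps)$, independently of $T$. Now let $T\to\infty$, and pass to the limit along a diagonal subsequence.
\end{proof}

For kernels, we measure the \emph{loss} of a selection in the direction $p$ by
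\[
\ell_J(\xi,p)=\int_J\bigl(h_{K(s)}(p)-p\cdot\xi(s)\bigr)\,ds .
\]
The loss is additive in $J$ and sublinear in $p$, and $0\le\ell_J(\xi,p)\le w_J(p)$. Consequently,
\begin{equation}\label{e:loss}
\ell_J(\xi,p)\le\ell_J(\xi,p')+w_J(p-p').
\end{equation}

\begin{proposition}\label{p:kernel}
Let $G\subseteq\R^n$ be a subspace of dimension $d\ge1$. Put $\eps_d=(1+10\delta)^{d-1}-1$. There is a set $\Xi$ of at most $N_d=2\bigl(16(L+1)^3/\delta\bigr)^{d-1}$ selections on $I$ such that
\[
\min_{\xi\in\Xi}\ell_{[\alpha,t]}(\xi,p)\le\eps_d\,w_{[\alpha,t]}(p)\quad\text{for all }t\in I,\ p\in G .
\]
\end{proposition}

\begin{proof}
If $G=\R q$, the selections $\xi_q$ and $\xi_{-q}$ suffice. Let $d\ge2$, and assume the statement in dimension $d-1$ for all intervals. As before, we may replace $w_{[\alpha,t]}$ on the right-hand side by the norm \eqref{e:norm}, and pass to the limit $\eta\to0$ at the end.

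\emph{Construction.} Apply Lemma~\ref{l:phase} to $G$ and $I$, and call the resulting phases and windows \emph{outer}. Fix an outer phase, with window $J=[\sigma,\tau]$ and decomposition $G=\R q\oplus F$. Apply the lemma again, to $F$ and $J$ with the same norms, to obtain \emph{inner} phases and windows. Since $w_J(q)\le1$, we can also cut $J$ into at most $1/\delta$ pieces $H$ with $w_H(q)\le\delta$. We list pairs $(H,G')$, each consisting of an interval and a subspace of dimension $d-1$, as follows.
\begin{enumerate}[(i)]
\item For each piece $H$, list $(H,F)$.
\item For each inner window $H$ whose interior contains a cut point, let $F=\R q'\oplus F'$ be its decomposition, and put $s=w_H(q)$. For each line $\mathcal L$ from Lemma~\ref{l:lines}, list $(H,G')$ with
\[
G'=\{\lambda q+\mu q':(\lambda,\mu)\in\mathcal L\}+F'.
\]
\end{enumerate}
By Lemma~\ref{l:phase}(c), at most $(L+1)/\delta$ windows occur in (ii), and their values of $s$ sum to at most $L+1$. The number of pairs is thus at most
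\[
\bigl(1+(L+1)(1+8L)\bigr)/\delta\le8(L+1)^2/\delta .
\]
For each pair, take the at most $N_{d-1}$ selections that the induction hypothesis supplies for $G'$ on $H$. Extend each of them to $[\sigma,\min H]$ in two ways, by $\xi_q$ and by $\xi_{-q}$. This gives at most $16(L+1)^2N_{d-1}/\delta$ selections on $J$. Gluing along the outer windows yields a set $\Xi$ of size at most $N_d$.

\emph{Error.} Let $t\in I$ and $p\in G$ with $\|p\|_t=1$. Choose an outer phase containing $t$, with $J$, $q$ and $F$ as above. Then choose an inner phase of $J$ containing $t$, with window $J'=[\sigma',\tau']$ and decomposition $F=\R q'\oplus F'$. By Lemma~\ref{l:phase}(a),
\[
p=\lambda q+f,\quad f=\mu q'+f',\qquad |\lambda|\le2,\quad\|f\|_t\le3,\quad|\mu|\le6,\quad f'\in F'.
\]
We claim that there are a listed pair $(H,G')$ and a vector $p'\in G'$ with
\begin{equation}\label{e:near}
J'\subseteq H,\qquad w_H(p-p')\le6\delta .
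\end{equation}
If $J'$ lies in a piece $H$, take $p'=f$. Otherwise take $H=J'$, and apply Lemma~\ref{l:lines} to $(\lambda,\mu)/6$. After rescaling, we get a point $(\lambda',\mu')$ on one of the lines with $w_H(q)|\lambda-\lambda'|+|\mu-\mu'|\le6\delta$. As $w_H(q')\le1$, the vector $p'=\lambda'q+\mu'q'+f'$ satisfies \eqref{e:near}.

Put $\alpha'=\min H\le\sigma'$. By the induction hypothesis and \eqref{e:near}, one of the selections for $(H,G')$ has loss at most $\eps_{d-1}(1+6\delta)$ on $[\alpha',t]$ in the direction $p'$. Take its extension by $\xi_q$ if $\lambda\ge0$, and by $\xi_{-q}$ otherwise. Let $\xi\in\Xi$ agree with this extension on $J$. Then $\ell_{[\sigma,\alpha']}(\xi,\lambda q)=0$. Lemma~\ref{l:phase}(b) and \eqref{e:loss} now give
\begin{align*}
\ell_{[\alpha,\sigma]}(\xi,p)&\le w_{[\alpha,\sigma]}(p)\le\delta,\\
\ell_{[\sigma,\alpha']}(\xi,p)&\le w_{[\sigma,\sigma']}(f)\le3\delta,\\
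\ell_{[\alpha',t]}(\xi,p)&\le\eps_{d-1}(1+6\delta)+6\delta .
\end{align*}
The sum of these bounds is at most $(1+10\delta)(1+\eps_{d-1})-1=\eps_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kernel}]
Let $L$ be the least integer with $2^{-L}\le\eps/(20n)$. Then $\eps_n\le\mathrm e^{\eps/2}-1\le\eps$. Moreover, $1/\delta\le40n/\eps$ and $L+1\le\log_2(80n/\eps)$. Apply Proposition~\ref{p:kernel} with $I=[-1,T]$ and $G=\R^n$. By \eqref{e:dual2}, we obtain an $\eps$-kernel on $[0,T]$ of the stated size. Let $T\to\infty$ as before.
\end{proof}

\subsection{Implementation}
The results carry over to set recursions in discrete time.

\begin{corollary}\label{c:disc}
Let $W_0,W_1,\dots\subseteq\R^n$ be non-empty convex compact sets, and let $A_1,A_2,\dots$ be real $n\times n$ matrices, possibly singular. Define $\Lambda_0=W_0$ and $\Lambda_i=A_i\Lambda_{i-1}+W_i$. Call a sequence $(x_i)$ a trajectory if $x_0\in W_0$ and $x_i-A_ix_{i-1}\in W_i$ for all $i\ge1$. Then Theorems~\ref{t:cover} and~\ref{t:kernel} hold, with the same bounds, for the sets $\Lambda_i$, $i\ge0$, in place of $\cR(t)$.
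\end{corollary}

\begin{proof}
Fix a finite horizon $N$. If all $A_i$ are invertible, put $K(s)=(A_i\cdots A_1)^{-1}W_i$ on $[i-1,i)$ for $i\in[0;N]$, where the empty product is the identity. Normalize $K$ as in \eqref{e:center}, and apply Propositions~\ref{p:cover} and~\ref{p:kernel}. Since the $W_i$ are convex, the values of a path at the integers correspond to a trajectory.

In general, replace $A_i$ by $A_i+\theta\,\mathrm{id}$, which is invertible for small $\theta\ne0$. A trajectory is determined by a point of the compact set $W_0\times\dots\times W_N$, and it depends continuously on this point and on $\theta$. So we can pass to the limit $\theta\to0$ in the inequalities \eqref{e:dual1} and \eqref{e:dual2}. A diagonal argument then lets $N\to\infty$.
\end{proof}

On a grid $0=t_0<t_1<\cdots$, the recursion of \cite{Serry} is the case
\[
W_0=X_0,\qquad A_i=\phi(t_i,t_{i-1}),\qquad W_i=\Bigl(\int_{t_{i-1}}^{t_i}\phi(t_i,s)B(s)\,ds\Bigr)U .
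\]
Thus one family of initial values and piecewise constant inputs reproduces all of its sets with relative error $\eps$. The bound on the size of this family is independent of the grid.

A kernel also yields an over-approximation. If $\eps<1/2$ and $P(t)=\conv\cF(t)$, then \eqref{e:dual2} gives $w_{P(t)}\ge(1-2\eps)w_{\cR(t)}$. Therefore
\[
P(t)\subseteq\cR(t)\subseteq P(t)+\frac{\eps}{1-2\eps}\bigl(P(t)-P(t)\bigr)\quad\text{for all }t\ge0 .
\]
Once the initial values and inputs are known, both bounds are obtained from simulations. Our proofs do not provide an efficient way to find these inputs, since they minimize ratios of norms and use compactness. The description of each input may also grow with the horizon.

\section{Examples}\label{s:ex}
\subsection{Diagonal System}
For a large parameter $\kappa$, put $\lambda_i=\kappa^{i-n}$ and consider
\begin{equation}\label{e:diag}
\dot x_i=\lambda_i(u_i-x_i),\quad i\in[1;n],\qquad x(0)=0,\qquad U=\Bigl\{u\ge0:\sum_iu_i\le1\Bigr\}.
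\end{equation}
All trajectories stay in $[0,1]^n$. The fast coordinates can be adjusted at the last moment, so the reachable set nearly fills this cube. This effect is known from singular perturbation theory \cite{DoV}. We show that a single trajectory can spend only a small fraction of its time near the corner $(1,\dots,1)$.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{The reachable sets.} Let $\rho=\ln(2/\eps)$, $\kappa\ge2\rho/\eps$ and $T_0=\rho/\lambda_1$. Given $t\ge T_0$ and $a\in[0,1]^n$, apply zero input until $t-T_0$. Then apply $a_i$ times the $i$th unit vector on $[t-\rho/\lambda_i,\,t-\rho/\lambda_{i+1})$, where $1/\lambda_{n+1}=0$. This gives
\[
x_i(t)=a_i(\mathrm e^{-\rho/\kappa}-\mathrm e^{-\rho})\ \text{ for }i<n,\qquad x_n(t)=a_n(1-\mathrm e^{-\rho}).
\]
Each factor in parentheses is at least $1-\eps$. Hence
\begin{equation}\label{e:cube}
[0,1-\eps]^n\subseteq\cR(t)\subseteq[0,1]^n\quad\text{for }t\ge T_0 .
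\end{equation}

\emph{An estimate for each trajectory.} Let $\avg$ denote the time average over $I_0=[T_0,T_0+\kappa/\lambda_1]$. Let $H$ be a fixed $C^1$ function of $x_1,\dots,x_{k-1}$, and let $g$ be a fixed continuous function with primitive $g_1$. Along every trajectory,
\begin{equation}\label{e:avg}
\avg\bigl[Hg(x_k)(u_k-x_k)\bigr]=\lambda_k^{-1}\avg\Bigl[H\frac{d}{dt}g_1(x_k)\Bigr]=O(1/\kappa),
\end{equation}
uniformly in the input. Indeed, after integration by parts, the boundary term is $O(\lambda_1/(\kappa\lambda_k))$, and the time derivative of $H$ is $O(\lambda_k/\kappa)$.

Put $H_0=1$ and $H_k=\prod_{i\le k}x_i/(1-x_i+\eps)$. For $k\in[1;n-1]$, use \eqref{e:avg} twice, together with $u_{k+1}\le1-u_k$:
\begin{align*}
\avg[H_kx_{k+1}]&=\avg[H_ku_{k+1}]+O(1/\kappa)\le\avg[H_k(1-u_k)]+O(1/\kappa)\\
&=\avg[H_k(1-x_k)]+O(1/\kappa)\le\avg[H_{k-1}x_k]+O(1/\kappa).
\end{align*}
The implied constants depend only on $n$ and $\eps$, and $\avg[H_0x_1]\le1$. So we can fix $\kappa$ such that the function
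\[
V(x)=\frac{x_1x_2\cdots x_n}{\prod_{i<n}(1-x_i+\eps)}
\]
has average at most $2$ along every trajectory. Consequently, for any $M$ trajectories $x^1,\dots,x^M$, there is a time $t\in I_0$ with
\begin{equation}\label{e:V}
\sum_{j=1}^MV(x^j(t))\le2M .
\end{equation}

\emph{Kernels.} If these trajectories form an $\eps$-kernel, then \eqref{e:cube} shows that the convex hull of their states at time $t$ contains a point with all coordinates at least $1-2\eps$. One of the states $x$ therefore satisfies $\sum_i(1-x_i)\le2n\eps\le1/2$. The numerator of $V(x)$ is then at least $1/2$. By the inequality of arithmetic and geometric means, the denominator is at most $(2n\eps/(n-1)+\eps)^{n-1}\le(5\eps)^{n-1}$. Now \eqref{e:V} gives $M\ge\frac14(5\eps)^{-(n-1)}$.

\emph{Covers.} If the trajectories form an $\eps$-cover, then each $z\in[1/2,1]^n$ satisfies $|z-x^j(t)|\le2\eps$ for some $j$. As $\eps\le1/8$, this implies
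\[
V(x^j(t))\ge4^{-n}\prod_{i<n}(1-z_i+3\eps)^{-1}.
\]
Each index $j$ accounts for a set of points $z$ of volume at most $(4\eps)^n$. Integration over $z$ yields
\[
(4\eps)^n\sum_jV(x^j(t))\ge\tfrac12\,4^{-n}\ln^{n-1}\bigl(1+\tfrac1{6\eps}\bigr).
\]
Together with \eqref{e:V}, this proves the bound for covers.
\end{proof}

Theorems~\ref{t:cover}--\ref{t:lower} leave open the exact powers of the logarithm. For covers, the lower and upper bounds have powers $n-1$ and $3n$. For kernels, they have powers $0$ and $3(n-1)$.

\subsection{Switched System}
For $\omega\in\{-1,1\}^k$, consider on $[0,2k]$ the system
\[
\dot x_1=-x_1+b(t)u,\qquad\dot x_2=a(t)x_1,\qquad x(0)=0,\quad|u|\le1,
\]
where, for $j\in[1;k]$,
\[
(a(t),b(t))=\begin{cases}(0,1),&2j-2\le t<2j-1,\\(\omega_j,0),&2j-1\le t<2j.\end{cases}
\]
The input acts before the sign of its effect on $x_2$ is revealed.

\begin{proof}[Proof of Theorem~\ref{t:causal}]
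Put $\gamma=1-\mathrm e^{-1}$ and $v_j=x_1(2j-1)$. Then $|v_j|\le1$ and
\[
x_2(2k)=\gamma\sum_{j=1}^k\omega_jv_j,\qquad v_j=\sum_{i\le j}\mathrm e^{-2(j-i)}\zeta_i,
\]
where the input can give the numbers $\zeta_i$ arbitrary values in $[-\gamma,\gamma]$. The reachable values of $x_2(2k)$ thus form an interval $[-h,h]$ with
\[
h=\gamma^2\sum_{i=1}^k\Bigl|\sum_{j=i}^k\omega_j\mathrm e^{-2(j-i)}\Bigr|\ge\gamma^2k\Bigl(1-\frac1{\mathrm e^2-1}\Bigr)\ge\frac{\gamma k}2 .
\]
By \eqref{e:dual2}, an $\eps$-kernel contains a trajectory with $x_2(2k)\ge(1-2\eps)h$, and hence with
\begin{equation}\label{e:gain}
\sum_{j=1}^k\omega_jv_j\ge(1-2\eps)k/2 .
\end{equation}

Choose $\omega$ uniformly at random. For each of the $M$ inputs of a causal rule, $v_j$ is a function of $\omega_1,\dots,\omega_{j-1}$. The numbers $\omega_jv_j$ are therefore martingale differences bounded by $1$. By the Azuma--Hoeffding inequality, \eqref{e:gain} has probability at most $\exp(-(1-2\eps)^2k/8)$. For every $\omega$, one of the $M$ inputs must satisfy \eqref{e:gain}. The union bound now gives $M\ge\exp((1-2\eps)^2k/8)$.
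\end{proof}

\end{document}
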